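# Generalized Linear Online-to-Confidence-Set Conversion: A Proof by Markov's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conversion theorem of Jun, Bhargava, Nowak and Willett turns the regret bound of an online learner into confidence ellipsoids for a generalized linear bandit. Its proof invokes a self-normalized martingale bound and then solves an implicit inequality. Later likelihood-ratio proofs are shorter, but they treat a linear link or an exactly specified exponential family. We prove the whole theorem, for general links and sub-Gaussian noise and uniformly in time, from the definition of sub-Gaussianity and one use of Markov's inequality. The proof needs no auxiliary lemma and gives a smaller radius, whose failure probability we show to be tight.

## 1 Introduction

This paper concerns the confidence sets that let generalized linear bandits (GLBs) run with constant time and memory per round. In round $t$, an agent pulls an arm $x_t\in\mathbb R^d$ and sees $y_t=\mu(x_t^\top\theta^*)+\eta_t$. The function $\mu$ is known, the parameter $\theta^*$ is not, and $\eta_t$ is noise. To explore efficiently, the agent needs sets that contain $\theta^*$ in all rounds at once.

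For linear rewards, Abbasi-Yadkori et al. [2] built such sets from the predictions and regret bound of an online learner. Jun et al. [5, Theorem 1] extended the construction to nonlinear $\mu$. Their theorem is the basis of the algorithm GLOC and its hashing variants, and it is the result we reprove.

*The proofs known to us either (i) pass through a bound that must then be inverted, or (ii) reach only part of the theorem.*

First, the proof in [5] bounds the noise by the self-normalized inequality of [2], which rests on the method of mixtures. The unknown prediction error then appears on both sides of an inequality $q^2\le a+fq\sqrt{\log(q/\delta)}$. A separate lemma isolates $q$ by solving two quadratic inequalities. The multinomial version of Modi and Tewari [7] reuses both tools.

Second, the more direct results have a narrower scope. Kirschner et al. [6, Lemma 14] avoid the inversion for linear regression by specializing a confidence set built from tempered likelihood ratios. Clerico et al. [3, Theorem 2.4] give a short proof for nonlinear links, using the likelihood ratio at the midpoint of the prediction and $\theta^*$. That argument needs rewards drawn from the exponential family that defines the loss. It therefore misses the non-canonical models of [5], such as probit. Zhao et al. [10, Lemma 4.7] allow nonlinear links with sub-Gaussian noise, but state their bound for one fixed horizon.

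We exponentiate the inequality to be proved, stop at its first violation, and apply Markov's inequality. None of the intermediate constructions in Table 1 is needed. Section 3 states the results, and the complete proof of the conversion is Section A of the supplementary material (SM).

| Proof | Link | Noise | Intermediate constructions |
|---|---|---|---|
| Jun et al. [5] | general | sub-Gaussian | mixture bound, inversion lemma |
| Kirschner et al. [6] | linear | sub-Gaussian | tempered likelihood-ratio set |
| Clerico et al. [3] | canonical | exponential family | shifted losses, midpoint divergence |
| This paper | general | sub-Gaussian | none |

*Table 1: Time-uniform conversions. All four use an exponential moment and a stopping argument.*

## 2 Preliminaries

We write $\|x\|_A^2=x^\top Ax$. The constants $R,S,\kappa,\lambda>0$ and $\delta\in(0,1)$ are fixed throughout.

**Generalized Linear Model (GLM).** Let $\|\theta^*\|_2\le S$, $\|x_s\|_2\le1$ and $y_s=\mu(x_s^\top\theta^*)+\eta_s$. Let $\mathcal F_{s-1}$ contain everything determined before $y_s$ is revealed, including $x_s$ and all earlier rounds. The conditional law of $\eta_s$ is $R$-sub-Gaussian, so for every $\mathcal F_{s-1}$-measurable real $u$,

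$$
\mathbb E\big[\exp(u\eta_s-R^2u^2/2)\mid\mathcal F_{s-1}\big]\le1. \tag{1}
$$

The loss in round $s$ is $\ell_s(\theta)=m(x_s^\top\theta)-y_sx_s^\top\theta$, where $m$ is an integral of $\mu$.

**Online Learner.** Before seeing $y_s$, the learner outputs an $\mathcal F_{s-1}$-measurable vector $\theta_s$. Its prediction is $z_s=x_s^\top\theta_s$. A *regret bound* is a real sequence $B_t$, possibly data-dependent, such that

$$
\sum_{s=1}^t\big(\ell_s(\theta_s)-\ell_s(\theta)\big)\le B_t\qquad\text{for all }t\ge1\text{ and }\|\theta\|_2\le S. \tag{2}
$$

**Assumption 1.** The predictions $z_s$ lie in an interval $J\supseteq[-S,S]$ on which $\mu(b)-\mu(a)\ge\kappa(b-a)$ whenever $a\le b$.

The hypothesis $\mu'\ge\kappa$ of [5] gives the slope condition with $J=[-S,S]$. The condition on the predictions is implicit there: the proof applies the curvature bound between $x_s^\top\theta^*$ and $z_s$, and the proposed learner ensures $|z_s|\le S$ by projection. SM Section D shows that the theorem is false if this condition is dropped.

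## 3 Confidence Sets from Online Regret

Let $X_t$ be the matrix with rows $x_1^\top,\dots,x_t^\top$, and put

$$
\mathbf z_t=(z_1,\dots,z_t)^\top,\qquad V_t=\lambda I+X_t^\top X_t,\qquad \hat\theta_t=V_t^{-1}X_t^\top\mathbf z_t.
$$

The radius in [5] is defined through

$$
\alpha(B)=1+\frac4\kappa B+\frac{8R^2}{\kappa^2}\log\left(\frac2\delta\sqrt{1+\frac2\kappa B+\frac{4R^4}{\kappa^4\delta^2}}\right),
$$

and our proof produces

$$
\alpha_0(B)=\frac4\kappa B+\frac{8R^2}{\kappa^2}\log\frac1\delta.
$$

**Theorem 1 (Conversion).** *Under (1), (2) and Assumption 1, with probability at least $1-\delta$, every $t\ge1$ satisfies $\alpha_0(B_t)\le\alpha(B_t)$ and*

$$
\|\theta^*-\hat\theta_t\|_{V_t}^2\le\alpha_0(B_t)+\lambda S^2-\big(\|\mathbf z_t\|_2^2-\hat\theta_t^\top X_t^\top\mathbf z_t\big)=:\beta_t. \tag{3}
$$

*In particular, (3) holds with $\alpha$ in place of $\alpha_0$, which is Theorem 1 of [5].*

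The bandit guarantee follows by the usual optimism argument [1, 5]. Set $\hat\theta_0=0$, $V_0=\lambda I$ and $\beta_0=\lambda S^2$. From an arm set $\mathcal X_t$ in the unit ball, GLOC pulls a maximizer $x_t$ of the index

$$
x^\top\hat\theta_{t-1}+\sqrt{\beta_{t-1}}\,\|x\|_{V_{t-1}^{-1}}.
$$

Let $x_{t,*}$ maximize $x^\top\theta^*$ over $\mathcal X_t$.

**Corollary 1.** *Suppose also that $\mu$ is $L$-Lipschitz on $[-S,S]$, and let $\bar\beta_T\ge\max_{0\le t<T}\beta_t$. On the event of Theorem 1, for all $T\ge1$,*

$$
\sum_{t=1}^T\big(\mu(x_{t,*}^\top\theta^*)-\mu(x_t^\top\theta^*)\big)\le2L\sqrt{\Big(1+\frac1\lambda\Big)\bar\beta_T\,dT\log\Big(1+\frac T{d\lambda}\Big)}.
$$

The next result shows that Markov's inequality costs nothing in the worst case.

**Proposition 1.** *For every $\delta'<\delta$, there are a model, a learner and a regret bound satisfying the hypotheses of Theorem 1 for which, with probability greater than $\delta'$, inequality (3) fails at some $t$.*

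Thus the coefficient of $\log(1/\delta)$ cannot be lowered while that of $B_t$ stays at $4/\kappa$.

**Discussion.** A self-normalized bound controls the noise at every scale of the cumulative squared error, which is why it mixes over many exponential rates. The conversion needs less. Curvature supplies $\kappa/2$ times that error, and it is enough to show that the noise consumes at most half of this amount plus a constant. One rate does so, namely $\kappa/(2R^2)$, and the resulting bound is already linear in the error.

The ingredients are classical, and we claim no new concentration principle. Stopping at the first violation is Ville's argument [9]; Howard et al. [4] survey the line-crossing bounds it yields. The closest computation is that of Russo and Van Roy [8], who use a fixed rate, with the corresponding constants, to compare the squared loss of a fixed function with that of the true one. The observation that a conversion can avoid the inversion is due to [6] and [3]. The curvature bound and the completion of the square are as in [5].

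Relative to [5], we remove both technical tools. Relative to [3, 6] the saving is smaller: we remove the likelihood constructions, and this is also what lets one argument cover the full theorem. When the exponential family is exactly specified with unit scale, [3] gives a sharper result, with $8/\kappa$ in place of $8R^2/\kappa^2$.

## 4 Future Work

We have derived the generalized linear conversion directly from its hypotheses. The example behind Proposition 1 uses the realized regret as $B_t$, so it does not determine the best radius for deterministic regret bounds. It would also be useful to have an equally short argument for non-canonical models in which the local slope of $\mu$ replaces $\kappa$.

# Supplementary Material

## A Proof of Theorem 1

We bound the learner's squared prediction error by its regret, and then rewrite the bound as an ellipsoid.

*Proof.* Let $\Delta_s=z_s-x_s^\top\theta^*$ and $r_s=\ell_s(\theta_s)-\ell_s(\theta^*)$. For either sign of $\Delta_s$, Assumption 1 gives

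$$
r_s=\int_0^{\Delta_s}\big(\mu(x_s^\top\theta^*+v)-\mu(x_s^\top\theta^*)\big)\,dv-\eta_s\Delta_s\ \ge\ \frac\kappa2\Delta_s^2-\eta_s\Delta_s. \tag{4}
$$

Let $\tau$ be the first $t$ that violates

$$
\sum_{s=1}^t\Big(\Delta_s^2-\frac4\kappa r_s\Big)\le\frac{8R^2}{\kappa^2}\log\frac1\delta, \tag{5}
$$

with $\tau=\infty$ if there is none. Put

$$
u_s=\frac{\kappa\Delta_s}{2R^2}\,\mathbf 1\{s\le\tau\},\qquad W_n=\sum_{s=1}^n\Big(u_s\eta_s-\frac{R^2u_s^2}2\Big).
$$

The first $s-1$ rounds decide whether $s\le\tau$, so $u_s$ is $\mathcal F_{s-1}$-measurable. Applying (1) for $s=n,\dots,1$ gives $\mathbb E\,e^{W_n}\le1$. If $\tau\le n$, then

$$
W_n=\frac{\kappa^2}{8R^2}\sum_{s=1}^{\tau}\Big(\frac4\kappa\eta_s\Delta_s-\Delta_s^2\Big)\overset{(4)}{\ge}\frac{\kappa^2}{8R^2}\sum_{s=1}^{\tau}\Big(\Delta_s^2-\frac4\kappa r_s\Big)>\log\frac1\delta.
$$

By Markov's inequality, $\mathbb P(\tau\le n)\le\delta$ for every $n$. Hence, with probability at least $1-\delta$, (5) holds for all $t$. On this event, (2) gives $\sum_{s\le t}\Delta_s^2\le\alpha_0(B_t)$.

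Now expand $\sum_{s\le t}\Delta_s^2=\|\mathbf z_t-X_t\theta^*\|_2^2$ and use $X_t^\top\mathbf z_t=V_t\hat\theta_t$:

$$
\sum_{s=1}^t\Delta_s^2+\lambda\|\theta^*\|_2^2=\|\theta^*-\hat\theta_t\|_{V_t}^2+\|\mathbf z_t\|_2^2-\hat\theta_t^\top X_t^\top\mathbf z_t. \tag{6}
$$

Since $\|\theta^*\|_2\le S$, this proves (3).

Finally, $\alpha_0(B_t)\le\alpha(B_t)$ as soon as the radicand in $\alpha$ is at least $1/4$. This is immediate when $B_t\ge0$. If $B_t$ is negative, put $b=2R^2/(\kappa^2\delta)$. On our event $\alpha_0(B_t)\ge0$, which together with $\log(1/\delta)\le1/(2\delta)$ gives $2B_t/\kappa\ge-b$. The radicand is then at least $1-b+b^2\ge3/4$. ∎

## B Proof of Corollary 1

This is the standard argument of [1], included for completeness.

*Proof.* Let $w_t=\|x_t\|_{V_{t-1}^{-1}}$. Inequality (3) also holds at time $0$ with the chosen $\beta_0$. By Cauchy–Schwarz, the index of each arm $x$ is at least $x^\top\theta^*$, and the index of $x_t$ is at most $x_t^\top\theta^*+2\sqrt{\beta_{t-1}}\,w_t$. So the regret in round $t\le T$ is at most $2L\sqrt{\bar\beta_T}\,w_t$.

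We have $w_t^2\le1/\lambda$ and $\det V_t=(1+w_t^2)\det V_{t-1}$. Using $a\le(1+a)\log(1+a)$ for $a\ge0$, and then AM–GM on the eigenvalues of $V_T$,

$$
\sum_{t=1}^Tw_t^2\le\Big(1+\frac1\lambda\Big)\log\frac{\det V_T}{\lambda^d}\le\Big(1+\frac1\lambda\Big)d\log\Big(1+\frac T{d\lambda}\Big).
$$

The claim follows from $\sum_tw_t\le\sqrt{T\sum_tw_t^2}$. ∎

## C Proof of Proposition 1

*Proof.* Take $d=1$, $x_s=1$, $\mu(z)=\kappa z$ and $\theta^*=-S$. Let $\eta_s=R\sigma_s$, where the $\sigma_s$ are independent uniform signs. Then (1) holds and (4) is an equality. For $0<h\le\kappa S/R$, define

$$
U_t=\sum_{s=1}^t(h\sigma_s-h^2/2),\qquad\tau=\inf\{t:U_t>\log(1/\delta)\}.
$$

The learner outputs $-S+2Rh/\kappa$ through round $\tau$ and $-S$ afterwards. Let $B_t$ be its realized regret, the smallest value permitted by (2).

If $\tau<\infty$, then (5) is violated at every $t\ge\tau$. Almost surely, some such $t$ has $\sum_{s\le t}\sigma_s=0$, because the simple random walk is recurrent. At that time $\theta^*$ minimizes $\sum_{s\le t}\ell_s$, so $B_t=\sum_{s\le t}r_s$. Since $|\theta^*|=S$, identity (6) shows that (3) fails.

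It remains to bound $\mathbb P(\tau<\infty)$ from below. Fix $\gamma>1$. For all small $h$,

$$
\mathbb E\,e^{\gamma(h\sigma_1-h^2/2)}=\cosh(\gamma h)\,e^{-\gamma h^2/2}=1+\tfrac12\gamma(\gamma-1)h^2+O(h^4)\ge1.
$$

Thus $e^{\gamma U_t}$ is a submartingale, and $\mathbb E\,e^{\gamma U_{n\wedge\tau}}\ge1$. We also have $U_{n\wedge\tau}\le\log(1/\delta)+h$, and $U_n\to-\infty$ almost surely. Bounded convergence gives $\mathbb P(\tau<\infty)\ge\delta^\gamma e^{-\gamma h}$. This exceeds $\delta'$ once $\gamma$ is close to $1$ and $h$ is then taken small enough. ∎

## D On the Range of the Predictions

We show that the condition $z_s\in J$ cannot be omitted, even with the larger radius $\alpha$. Take the Bernoulli model, $m(z)=\log(1+e^z)$, with $d=S=1$, $x_s=1$, $\theta^*=0$ and $\kappa=\mu'(1)$. Let the learner always output $M>1$.

Since $0\le\ell_s(\theta)\le|\theta|+1$, the sequence $B_t=t(M+1)$ satisfies (2). By (6), the conclusion at $t=1$ would read $M^2\le\alpha(M+1)+\lambda$. The right side is $O(M)$, so for large $M$ the conclusion fails with probability one.
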